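# Optimal Capacity Payments under Risk Aversion and Market Power: A Short Existence Proof for Feasible Problems, and Limits on Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the bi-level model of Bichuch, Hobbs and Song, in which a system operator sets capacity payments for risk-averse suppliers who play a Nash investment game. Their central existence theorem says that, for a sufficiently high price cap, the operator's problem has an optimal solution whenever it is feasible. We give a three-step proof that works for every cap above the marginal costs and uses no derivatives, concavity or fixed points. Their other three theorems, on the existence of equilibria and on feasibility, are false as stated. We construct a three-supplier market with no pure equilibrium at any cap or admissible payment. We also show that in every market, sufficiently strict reliability targets are infeasible at all caps and admissible payments. We recover the theorems on suppliers' equilibrium and minimal reliability for high caps, provided that the load variance is bounded away from zero and all suppliers after the first have sufficiently little existing capacity.

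**Keywords:** Capacity Payment, Reliability, Nash Equilibrium, Variational Inequality, Bi-Level Optimization

**JEL Classification codes:** C6, C7, Q4

**Highlights:**

- Elementary proof that the operator's problem, when feasible, has an optimum
- Short proof of equilibrium existence for high caps, nondegenerate load and small existing capacity
- Counterexamples to unrestricted equilibrium existence and to arbitrary reliability

# 1 Introduction

A System Operator (SO) that pays for generation capacity must anticipate how suppliers will invest in response. Bichuch, Hobbs and Song [3] model this as a Stackelberg game with random load, merit-order prices, a price cap and exponential utilities. The SO maximizes consumer utility, subject to a reliability target and to the suppliers being at a Nash equilibrium.

The main mathematical question is whether an optimal payment exists. Theorem 3.9 of [3], which we regard as the main theorem, answers yes whenever the problem is feasible and the cap is high enough. Its proof passes through gradient estimates, a pseudo-concavity lemma, a reformulation as a variational inequality (VI), a stability theorem for such inequalities, and a closed form for consumer utility. We prove the theorem in full, for every cap, without these tools (Theorem 3.3). The only estimate needed on equilibria is that a supplier does at least as well as it would by building nothing.

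The general scheme of our proof is standard: show that the followers' equilibria form a closed set, and apply Weierstrass' theorem. See Harker and Pang [7], and Aussel and Svensson [2]. The closest statement we know is Theorem 3.4 of Aussel, Lasluisa and Salas [1], which follows [2] and assumes continuous payoffs and bounded strategy sets. Here the strategy sets are unbounded and the spot price is discontinuous, so boundedness and continuity must be supplied. The option of building nothing is noted in [3, Remark 2], but is not used there to bound equilibria.

Three further theorems in [3] concern feasibility. For high caps, they assert that:

- the suppliers' game has an equilibrium and is equivalent to the VI ([3, Theorem 3.6]);
- some nontrivial reliability target is attainable ([3, Theorem 3.10]);
- any given target is attainable ([3, Theorem 3.11]).

We do not prove these at their stated strength, because they are false. Proposition 4.1 refutes the first two, and Proposition 3.5 shows that the third fails in every market. We do prove the first two when the load variance is bounded away from zero and the existing capacity satisfies an explicit smallness condition (Theorem 3.2 and Corollary 3.4). The condition holds when there is no existing capacity, as in the numerical study of [3].

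These negative results have precedents in other models. Pure equilibria can fail to exist in Cournot games [5][9]. Under market power, price caps need not discourage investment [11], and scarcity prices need not induce efficient investment [6]. We are not aware of an earlier correction or simplification of the proofs in [3].

Section 2 restates the model. Section 3 contains the general results, with two proofs deferred to Appendix A. Section 4 gives the market without an equilibrium, and Section 5 concludes. A reader interested only in the main theorem needs just Section 2 and the proof of Theorem 3.3.

# 2 Model Description

The model is that of [3]. Vectors are bold, $\boldsymbol K^{(-j)}$ is $\boldsymbol K$ without its entry $K^{(j)}$, and $\mathbb I_A$ is the indicator of $A$. We write $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The standard normal distribution function and density are $\Phi$ and $\phi$.

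## 2.1 Load and Supply Dispatch

At time $t\in[0,T]$, consumer type $i\in\{1,\dots,N_c\}$ has a normally distributed demand $d_t^{(i)}$, and the total load is $D_t\sim\mathcal N(\mu_t,\sigma_t^2)$. All means and variances are bounded measurable functions of $t$. As in [3], whose formulas divide by $\sigma_t$, we have $\mu_t>0$ and $\sigma_t>0$. Put $\bar\mu=\sup_t\mu_t$ and $\bar\sigma=\sup_t\sigma_t$.

There are $n$ suppliers, with marginal costs $0\le G^{(1)}\le\dots\le G^{(n)}$. The price cap is $G^{(n+1)}:=M>G^{(n)}$. Supplier $j$ owns capacity $K_0^{(j)}\ge0$ and adds $K^{(j)}\ge0$. Write
$$x_j=K_0^{(j)}+K^{(j)},\qquad S_l=x_1+\dots+x_l,\qquad S_0=0.$$
The merit-order price at load $D$ is
$$s(D;\boldsymbol K)=G^{(1)}+\sum_{l=1}^n\big(G^{(l+1)}-G^{(l)}\big)\mathbb I_{\{D\ge S_l\}}.\tag{1}$$

## 2.2 Energy Market Settlements and Profits

Supplier $j$ earns a positive margin only when it is fully dispatched. Its rate of energy profit is therefore
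$$\big(s(D_t;\boldsymbol K)-G^{(j)}\big)\big((D_t-S_{j-1})^+\wedge x_j\big)=x_j\big(s(D_t;\boldsymbol K)-G^{(j)}\big)^+.$$

Each unit of new capacity costs $F^{(j)}$ and receives a payment $C^{(j)}$. For $0<\epsilon\le\min_jF^{(j)}$, the admissible payments are
$$\boldsymbol C\in\Omega^\epsilon_{\boldsymbol C}=\prod_{j=1}^n[0,F^{(j)}-\epsilon].$$
Thus the net unit cost $a_j=F^{(j)}-C^{(j)}$ is at least $\epsilon$.

Each of the $N^{(i)}$ consumers of type $i$ bears a share $\alpha^{(i)}\ge0$ of curtailment and of capacity payments, and values lost load at $V^{(i)}\ge0$. Its rate of expenditure on energy and lost load is
$$P_t^{(i)}=s(D_t;\boldsymbol K)\big(d_t^{(i)}-\alpha^{(i)}(D_t-S_n)^+\big)^++V^{(i)}\alpha^{(i)}(D_t-S_n)^+.$$

## 2.3 Bi-Level Decision Model

Supplier $j$ has risk aversion $\gamma^{(j)}>0$ and discount rate $r^{(j)}>0$. Its discounted distribution of load is defined by
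$$\mathbb E_j[f(D)]=\frac{\int_0^Te^{-r^{(j)}t}\,\mathbb E[f(D_t)]\,dt}{\int_0^Te^{-r^{(j)}t}\,dt},\qquad H_j(y)=\mathbb E_j\big[\mathbb I_{\{D\le y\}}\big].$$
The function $H_j$ is continuous, takes values in $(0,1)$, and satisfies $H_j(\bar\mu)\ge1/2$.

The supplier's expected discounted exponential utility is $u^{(j)}=-L_j\int_0^Te^{-r^{(j)}t}dt$, where
$$L_j(\boldsymbol K;\boldsymbol C)=e^{\gamma^{(j)}a_jK^{(j)}}\,\mathbb E_j\Big[e^{-\gamma^{(j)}x_j(s(D;\boldsymbol K)-G^{(j)})^+}\Big].\tag{2}$$
So the supplier minimizes the *loss* $L_j$. The set $\boldsymbol K^*(\boldsymbol C;M)$ of pure Nash equilibria consists of the $\boldsymbol K\in\mathbb R^n_+$ such that
$$L_j(\boldsymbol K;\boldsymbol C)\le L_j(y,\boldsymbol K^{(-j)};\boldsymbol C)\quad\text{for all }y\ge0\text{ and all }j.\tag{$P_s$}$$

With consumer risk aversions $\gamma_c^{(i)}>0$ and discount rates $r_c^{(i)}>0$, the SO's objective and the loss-of-load probability are
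$$u^{(SO)}(\boldsymbol C,\boldsymbol K)=-\sum_{i=1}^{N_c}N^{(i)}\int_0^Te^{-r_c^{(i)}t}\,\mathbb E\Big[e^{\gamma_c^{(i)}(P_t^{(i)}+\alpha^{(i)}\boldsymbol C^T\boldsymbol K)}\Big]dt,$$
$$\Gamma(\boldsymbol K)=\frac1T\int_0^T\mathbb P(D_t>S_n)\,dt\in(0,1).$$
Given a target $\rho\in(0,1]$, the SO solves
$$\sup\ u^{(SO)}(\boldsymbol C,\boldsymbol K)\quad\text{s.t.}\quad\boldsymbol C\in\Omega^\epsilon_{\boldsymbol C},\quad\Gamma(\boldsymbol K)\le\rho,\quad\boldsymbol K\in\boldsymbol K^*(\boldsymbol C;M).\tag{$P_{SO}$}$$

# 3 Mathematical Results

We treat the suppliers' game first and the SO's problem second. No result of [3] is used.

## 3.1 Suppliers' Equilibrium

In this subsection we assume $\inf_t\sigma_t>0$. Then $H_j$ is smooth with a bounded density $h_j$, and $L_j$ is smooth by formula (7) in Appendix A. Write $\partial_j=\partial/\partial K^{(j)}$.

**Definition 1** (Suppliers' VI Problem). *$\mathrm{Sol}(\boldsymbol C,M)$ is the set of $\boldsymbol K\in\mathbb R_+^n$ such that $\sum_j\partial_jL_j(\boldsymbol K;\boldsymbol C)(Y^{(j)}-K^{(j)})\ge0$ for all $\boldsymbol Y\in\mathbb R^n_+$. Equivalently,*
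$$\partial_jL_j\ge0\quad\text{and}\quad K^{(j)}\partial_jL_j=0\qquad\text{for all }j.\tag{3}$$

Section 4 shows that equilibrium existence needs an extra hypothesis. Ours is
$$\kappa_j:=\epsilon H_j\Big(\sum_{i\le j}K_0^{(i)}\Big)-\big(G^{(n)}-G^{(j)}\big)\|h_j\|_\infty\sum_{i>j}K_0^{(i)}>0\qquad\text{for all }j.\tag{4}$$
Since $H_j(0)>0$, this holds whenever $K_0^{(2)},\dots,K_0^{(n)}$ are zero or sufficiently small.

The idea is that, under a high cap, each loss is convex on a short interval and increasing afterwards. To locate that interval, put
$$m_j=\gamma^{(j)}(M-G^{(j)}),\qquad b_j=\Big(\frac{3\log m_j}{2m_j}-K_0^{(j)}\Big)^+,\qquad\mathcal B=\prod_{j=1}^n[0,b_j].$$

**Lemma 3.1.** *Assume $\inf_t\sigma_t>0$ and (4). There is $\hat M_\epsilon\ge G^{(n)}$ such that, for all $M>\hat M_\epsilon$, $\boldsymbol C\in\Omega^\epsilon_{\boldsymbol C}$ and $j$:*

1. *$\partial_jL_j>0$ whenever $K^{(j)}\ge b_j$ and $K^{(i)}\le b_i$ for all $i>j$;*
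2. *$L_j$ is convex in $K^{(j)}$ on $\mathcal B$.*

*Proof.* See Appendix A. □

**Theorem 3.2** (Existence of Suppliers' Equilibrium, Small Existing Capacity). *Assume $\inf_t\sigma_t>0$ and (4). For all $M>\hat M_\epsilon$ and $\boldsymbol C\in\Omega^\epsilon_{\boldsymbol C}$,*
$$\emptyset\ne\boldsymbol K^*(\boldsymbol C;M)=\mathrm{Sol}(\boldsymbol C,M)\subset\mathcal B.$$

*Proof.* For $\boldsymbol K\in\mathcal B$, Lemma 3.1 says that $L_j(\cdot,\boldsymbol K^{(-j)};\boldsymbol C)$ is convex on $[0,b_j]$ and increasing on $[b_j,\infty)$. Hence a point of $\mathcal B$ is an equilibrium as soon as each $K^{(j)}$ satisfies the first-order condition for a minimum on $[0,b_j]$.

Such a point exists by the usual projection argument [4][8]. Map $\boldsymbol K\in\mathcal B$ to the point of $\mathcal B$ nearest to $\boldsymbol K-(\partial_jL_j)_{j=1}^n$. This map is continuous, so it has a fixed point by Brouwer's theorem. A fixed point satisfies the first-order conditions.

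Every equilibrium satisfies (3). Conversely, let $\boldsymbol K$ satisfy (3). If $\boldsymbol K\notin\mathcal B$, take the largest $j$ with $K^{(j)}>b_j$. Lemma 3.1(1) gives $K^{(j)}\partial_jL_j>0$, contradicting (3). Thus $\boldsymbol K\in\mathcal B$, and it is an equilibrium by the first paragraph. □

**Remark 1.** Under these assumptions, equilibrium investment is $O(\log M/M)$ as $M\to\infty$. Exponential utility is bounded above, so at a very high cap a tiny plant already captures almost all the utility available during a shortage. This asymptotic statement makes no claim about the particular caps used in the computations of [3].

## 3.2 SO's Optimization

We return to the assumptions of Section 2 alone. The following is [3, Theorem 3.9] without the requirement that the cap be large.

**Theorem 3.3** (Existence of SO's Decision). *Let $\epsilon>0$, $0<\rho\le1$, $M>G^{(n)}$ and $\boldsymbol K_0\ge\boldsymbol 0$. If $(P_{SO})$ is feasible, it has an optimal solution. Every feasible point satisfies*
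$$K^{(j)}\le\max\Big\{\bar\mu,\ \frac{\log2}{\gamma^{(j)}\epsilon}\Big\},\qquad j=1,\dots,n.\tag{5}$$

*Proof.* *Boundedness.* By (2), building nothing gives a loss of at most $1$. By (1), supplier $j$ earns no energy profit when $D<K^{(j)}$. So at an equilibrium,
$$1\ \ge\ L_j(0,\boldsymbol K^{(-j)};\boldsymbol C)\ \ge\ L_j(\boldsymbol K;\boldsymbol C)\ \ge\ e^{\gamma^{(j)}\epsilon K^{(j)}}H_j(K^{(j)}).$$
If $K^{(j)}\ge\bar\mu$, the last factor is at least $1/2$. This proves (5).

*Continuity.* Let $(\boldsymbol C_k,\boldsymbol K_k)\to(\boldsymbol C,\boldsymbol K)$. For each $t$, the integrands defining $L_j$, $\Gamma$ and $u^{(SO)}$ converge outside the null event $D_t\in\{S_1,\dots,S_n\}$. Those of $L_j$ and $\Gamma$ are uniformly bounded. Since
$$0\le P_t^{(i)}\le M|d_t^{(i)}|+V^{(i)}\alpha^{(i)}|D_t|,$$
those of $u^{(SO)}$ are dominated by $c\,(e^{c|d_t^{(i)}|}+e^{c|D_t|})$ for a constant $c$. This has expectation bounded in $t$, because the variables are normal with bounded means and variances. By dominated convergence, $L_j$, $\Gamma$ and $u^{(SO)}$ are continuous.

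*Attainment.* The feasible set is cut out of $\Omega^\epsilon_{\boldsymbol C}\times\mathbb R^n_+$ by $(P_s)$ and $\Gamma\le\rho$. These are weak inequalities between continuous functions, so the set is closed. By (5) it is compact. If it is nonempty, $u^{(SO)}$ attains a maximum on it. □

Together with Theorem 3.2, this gives a corrected form of [3, Theorem 3.10].

**Corollary 3.4** (Minimal Reliability). *Assume $\inf_t\sigma_t>0$, (4) and $M>\hat M_\epsilon$. There is $\rho_0\in(0,1)$ such that $(P_{SO})$ has an optimal solution for every $\rho\in[\rho_0,1]$.*

*Proof.* By Theorem 3.2 there is $\boldsymbol K\in\boldsymbol K^*(\boldsymbol 0;M)$. The pair $(\boldsymbol 0,\boldsymbol K)$ is feasible for every $\rho\ge\rho_0:=\Gamma(\boldsymbol K)$, so Theorem 3.3 applies. □

Theorem 3.11 of [3] asserts that any $\rho>0$ can be met by taking $M$ large and $\epsilon$ small. The next result shows that this fails in every market. Even when capacity is free, a supplier stops building in order to protect its price.

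**Proposition 3.5** (Limit on Reliability). *Let $R=\bar\mu+\bar\sigma$. For all $M>G^{(n)}$ and $\boldsymbol 0\le\boldsymbol C\le\boldsymbol F$, every equilibrium satisfies $K^{(j)}\le R$ for all $j$. Hence, if $0<\rho<\Gamma(R,\dots,R)$, then $(P_{SO})$ is infeasible for every $M$ and $\epsilon$.*

*Proof.* See Appendix A. □

# 4 A Market without Equilibrium

## 4.1 Parameter Description

Fix $\sigma>0$. Take one consumer type and three suppliers, who share a discount rate and have the parameters in Table 1.

| | Supplier 1 | Supplier 2 | Supplier 3 |
|---|---|---|---|
| Marginal cost $G^{(j)}$ | 0 | 1 | 2 |
| Existing capacity $K_0^{(j)}$ | 0 | 0 | 5 |
| Risk aversion $\gamma^{(j)}$ | 6 | $\log2$ | 1 |
| Capacity cost $F^{(j)}$ | $\sigma$ | $\sigma$ | $\sigma$ |

Table 1: Supplier Parameters

Let $\sigma_t=\sigma$. Let $\mu_t=3$ on an initial interval carrying $1/16$ of the discounted time, and $\mu_t=4$ afterwards. Under each $\mathbb E_j$, the load is then distributed as $Z+\sigma\xi$, where $\xi$ is standard normal and independent of $Z$, and
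$$\mathbb P(Z=3)=\tfrac1{16},\qquad\mathbb P(Z=4)=\tfrac{15}{16}.$$

## 4.2 Nonexistence of Equilibrium

Supplier 2 wants to size its plant for the high load, while the more risk-averse supplier 1 plans for the low load. These choices are never compatible.

**Proposition 4.1.** *For all sufficiently small $\sigma>0$, this market has $\boldsymbol K^*(\boldsymbol C;M)=\emptyset$ for every $M>2$ and every $\boldsymbol 0\le\boldsymbol C\le\boldsymbol F$.*

*Proof.* Otherwise there are $\sigma_k\to0$, caps $M_k$, payments $\boldsymbol C_k$ and equilibria $\boldsymbol K_k$. By Proposition 3.5 we may assume that $(K_k^{(1)},K_k^{(2)})\to(x,y)$. Define
$$\ell_1(x,y)=\mathbb E\Big[e^{-6x(\mathbb I_{\{Z\ge x\}}+\mathbb I_{\{Z\ge x+y\}})}\Big],\qquad\ell_2(x,y)=\mathbb E\Big[2^{-y\,\mathbb I_{\{Z\ge x+y\}}}\Big].$$
We first show, by a limiting argument familiar from discontinuous games [10], that
$$\ell_1(x,y)\le\ell_1(x',y),\qquad\ell_2(x,y)\le\ell_2(x,y')\qquad\text{for all }x',y'>0.\tag{6}$$

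Almost surely $Z+\sigma_k\xi\to Z\le4$. The load is therefore eventually below $5$, and then the price depends on neither $M_k$ nor $K_k^{(3)}$. The factors $e^{\gamma^{(j)}a_jK^{(j)}}$ tend to $1$ uniformly for bounded $K^{(j)}$. Since $\mathbb I_{\{D\ge S\}}$ is upper semicontinuous in $(D,S)$, Fatou's lemma gives
$$\ell_1(x,y)\le\liminf_kL_1(\boldsymbol K_k;\boldsymbol C_k).$$

Now let supplier 1 deviate to $\theta x'$, where $0<\theta<1$. If $Z\ge x'$, the load eventually exceeds $\theta x'$. If $Z\ge x'+y$, it eventually exceeds $\theta x'+K_k^{(2)}$. The integrands in (2) are at most $1$, so the reverse Fatou lemma gives
$$\limsup_kL_1(\theta x',\boldsymbol K_k^{(-1)};\boldsymbol C_k)\le\mathbb E\Big[e^{-6\theta x'(\mathbb I_{\{Z\ge x'\}}+\mathbb I_{\{Z\ge x'+y\}})}\Big].$$
Combining these bounds with $(P_s)$ and letting $\theta\uparrow1$ proves the first inequality in (6). The same argument with the deviation $\theta y'$ proves the second.

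It remains to show that (6) is impossible.

*Step 1: $x\le3$.* We have $\ell_1(3,y)\le e^{-18}$. If $x>3$, the event $Z=3$ alone gives $\ell_1(x,y)\ge1/16$, contradicting (6).

*Step 2: $y=4-x$.* Put $v=2^{x-3}\in[1/8,1]$, and consider
$$1-\ell_2(x,y')=\mathbb P(Z\ge x+y')\,(1-2^{-y'}).$$
This is at most $1-v$ for $y'\le3-x$. On $(3-x,4-x]$ it increases strictly to $\frac{15}{16}(1-\frac v2)$, and beyond that it is zero. Since
$$\frac{15}{16}\Big(1-\frac v2\Big)-(1-v)=\frac{17v-2}{32}>0,$$
the unique maximizer is $4-x$.

*Step 3: supplier 1 deviates.* Since $x\le3$ and $x+y=4$, the event $Z=3$ gives
$$\ell_1(x,y)\ge\tfrac1{16}e^{-6x}>e^{-6x-3}.$$
If $x\le5/2$, then $\ell_1(3,y)\le e^{-18}\le e^{-6x-3}$. If $x>5/2$, then $\ell_1(x-1,y)=e^{-12(x-1)}<e^{-6x-3}$. Both cases contradict (6). □

In this market $(P_{SO})$ is infeasible for all $M$, $\epsilon$ and $\rho$. Thus no choice of thresholds on the cap makes Theorems 3.6 and 3.10 of [3] true in general.

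**Remark 2.** The failure originates in the pseudo-concavity lemma [3, Lemma 3.4]. At a stationary point, its proof adds $\lambda$ times the first derivative to the second derivative, and argues that the sum becomes arbitrarily negative as $\lambda$ grows. But at a stationary point the sum does not depend on $\lambda$. The proof of [3, Theorem 3.9] invokes this lemma through [3, Theorem 3.6], and our Theorem 3.3 removes that dependence.

# 5 Conclusions

A feasible capacity payment problem has an optimal solution at every cap above the marginal costs. The proof needs only a comparison with zero investment, dominated convergence and Weierstrass' theorem.

Feasibility is a separate matter. The suppliers may have no pure equilibrium, and sufficiently strict reliability targets cannot be met by any admissible payment. With load variance bounded away from zero and small existing capacity, a high cap does guarantee an equilibrium and justify the VI formulation, but investment tends to zero as the cap grows. Useful conditions for equilibrium existence at moderate caps remain to be found.

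# Appendix A Proofs of Lemmas and Propositions

Fix $j$ and drop it from $L_j,H_j,h_j,x_j,a_j,m_j$ and $\gamma^{(j)}$. A prime denotes $\partial_j$, so $x'=1$ and $S_l'=1$ for $l\ge j$. Put
$$\delta_l=\gamma(G^{(l)}-G^{(j)}),\qquad w_l=e^{-\delta_lx}-e^{-\delta_{l+1}x}\ge0,$$
so that $0=\delta_j\le\dots\le\delta_n<\delta_{n+1}=m$. Also put
$$p_j=H(S_j),\qquad p_l=H(S_l)-H(S_{l-1})\quad(j<l\le n),\qquad p_{n+1}=1-H(S_n).$$
By (1), (2) and summation by parts,
$$L=e^{\gamma aK^{(j)}}W,\qquad W=\sum_{l=j}^{n+1}p_le^{-\delta_lx}=1-\sum_{l=j}^n\big(1-H(S_l)\big)w_l.\tag{7}$$

*Proof (Lemma 3.1).* As $M\to\infty$, we have $m\to\infty$ and $b_i\to0$ for every $i$.

(1) Differentiating (7) gives
$$\begin{aligned}e^{-\gamma aK^{(j)}}L'&=\gamma aW+\sum_{l=j}^nh(S_l)w_l-\sum_{l=j+1}^{n+1}p_l\delta_le^{-\delta_lx}\\&\ge\gamma\epsilon H(S_j)-\delta_n\|h\|_\infty(S_n-S_j)-me^{-mx}.\end{aligned}$$
If $K^{(j)}\ge b_j$, then $e^{-mx}\le m^{-3/2}$. If also $K^{(i)}\le b_i$ for all $i>j$, the last line is at least
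$$\gamma\kappa_j-\delta_n\|h\|_\infty\sum_{i>j}b_i-m^{-1/2}.$$
This bound does not depend on $(\boldsymbol C,\boldsymbol K)$, and it tends to $\gamma\kappa_j>0$.

(2) There is nothing to prove if $b_j=0$. Otherwise $e^{-mx}\ge m^{-3/2}$ on $\mathcal B$. Separate the term $l=n+1$ in (7) to write
$$L=A+Be^{-mx},\qquad B=e^{\gamma aK^{(j)}}\big(1-H(S_n)\big)>0.$$
The smooth functions $A$ and $B$ do not depend on $M$. On the compact set $\Omega^\epsilon_{\boldsymbol C}\times[0,1]^n$, we therefore have $B\ge\beta>0$ and $|A''|,|B'|,|B''|\le c$, with $\beta$ and $c$ independent of $M$. For large $M$ we have $\mathcal B\subset[0,1]^n$, and on $\mathcal B$
$$L''=A''+m^2e^{-mx}\Big(B-\frac{2B'}m+\frac{B''}{m^2}\Big)\ge-c+\frac\beta2m^{1/2}>0.$$

Choose $\hat M_\epsilon$ large enough for both parts and all $j$. □

*Proof (Proposition 3.5).* For $x>0$, formula (7) gives
$$1-W=\sum_{l=j}^n\Big(\int_{\delta_l}^{\delta_{l+1}}e^{-vx}\,dv\Big)\cdot x\big(1-H(S_l)\big).$$
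The first factor of each term is nonnegative and nonincreasing in $x$, and it is positive for $l=n$.

The second factor is a weighted time average of $x(1-\Phi(z_t))$, where $z_t=(S_l-\mu_t)/\sigma_t$. For $x>R$ we have $z_t>1$ and $x>\sigma_t$. The Gaussian tail bound $1-\Phi(z)\le\phi(z)/z$, valid for $z>0$, then gives
$$\big(x(1-\Phi(z_t))\big)'=1-\Phi(z_t)-\frac{x}{\sigma_t}\phi(z_t)<0.$$

Hence $W$ is strictly increasing for $x\ge R$. So is $L$, because $a\ge0$ and $W>0$. Any $K^{(j)}>R$ is therefore strictly worse than $K^{(j)}=R$.

Finally, $\Gamma$ is decreasing in each coordinate, so every equilibrium satisfies $\Gamma(\boldsymbol K)\ge\Gamma(R,\dots,R)>0$. This bound depends on neither $M$ nor $\epsilon$. □
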